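# The type II error of the V/S test under anisotropic long memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lavancier (2008, [9]) extended the V/S test to random fields and observed in simulations that, for a given strength of memory, its power varies with the anisotropy. We find the logarithmic asymptotics of the type II error, with the exact constant, for a large family of Gaussian fields on $\mathbb Z^2$ and every admissible bandwidth. The error is a stretched exponential whose exponent depends on the position of the spectral singularities relative to the sampling grid. This proves, for large samples, the orderings between types of memory seen in those simulations. It also reveals a phase transition, beyond which a stronger memory is harder to detect.

## 1. Introduction

Consider a stationary random field on $\mathbb Z^2$ whose spectral density behaves at the origin like a homogeneous function of degree $-\alpha$, $0<\alpha<2$. Its sum over an $n\times n$ square is of order $n^{1+\alpha/2}$, so $\alpha$ measures the strength of the long memory. It does not describe the geometry of the singularity, which may be a single point or may extend along lines.

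The V/S test of Giraitis et al. (2003, [6]) was adapted to random fields by Lavancier (2008, [9]). His consistency proof distinguishes these alternatives only through $\alpha$. His simulations show more. For equal $\alpha$, a product-type field is detected more often than an isotropic one, and memory along an axis more often than memory along a diagonal. He expects the diagonal to be the worst direction.

We ask how fast the type II error $\beta_n$ tends to zero, and whether this rate sees the anisotropy. Let $q$ be the bandwidth and $m=n/q$. Some instances of the answer are the following.

| Spectral density at the origin | Order of $-\log\beta_n$ |
|---|---|
| $\lvert x\rvert^{-\alpha}$ | $m^{2\alpha/(2+\alpha)}$ |
| $\lvert x_1x_2\rvert^{-\alpha/2}$ | $m^{2\alpha/(2+\alpha)}(\log m)^{(4+\alpha)/(2+\alpha)}$ |
| $\lvert x_1\rvert^{-\alpha}$, $\alpha<1$ | $m^{\alpha}$ |
| $\lvert x_1+kx_2\rvert^{-\alpha}$, $k\ne0$, $\alpha<1$ | $m^{2\alpha/(2+\alpha)}$, with the smallest constant at $k=\pm1$ |
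| $\lvert x_1^2-x_2^2\rvert^{-\alpha/2}$ | $m^{\min\{2\alpha/(2+\alpha),\,(8+\alpha)/(8+2\alpha)\}}$ |

In the last line, the exponent decreases with $\alpha$ once $\alpha>\sqrt{19/3}-1$.

For time series, the power of such tests against alternatives close to the null was studied by Giraitis et al. (2002, [7]) and by Bai and Wu (2021, [2]). We know of no earlier determination of the rate of $\beta_n$ under a fixed long memory alternative. Crainiceanu and Vogelsang (2001, [5]) traced non-monotonic power in tests for a mean shift to data-dependent bandwidths, whereas our bandwidth is deterministic. Pilipauskaitė and Surgailis (2020, [11]) found another effect of oblique dependence, on the scaling limits over elongated rectangles.

The numerator of the statistic leads to an $L^2$ small ball problem, a subject surveyed by Nazarov and Petrova (2023, [10]). For tensor product covariances in continuous time, the counterpart of our Lemma 3 follows from Karol', Nazarov and Nikitin (2008, [8]). Small deviations of discrete partial sums, in the uniform norm, are treated by Aurzada and Lifshits (2016, [1]). Here the covariance need not be a tensor product, and the random denominator can change the exponent. It does so through an extreme eigenvalue, a mechanism known for Gaussian quadratic forms from Bryc and Dembo (1997, [4]) and Bercu et al. (1997, [3]).

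Section 2 describes the alternatives. Section 3 states and proves the main result. Section 4 applies it to the examples above.

## 2. The alternative hypothesis

Write $\bar d\xi=d\xi/(2\pi)^2$. We work under the following assumptions.

**G1** The real field $X$ is stationary and Gaussian, with covariance $r(j)=\int_{[-\pi,\pi]^2}e^{ij\cdot x}f(x)\,\bar dx$ and $f=gh$. The function $g$ is even, bounded away from $0$ and $\infty$, and continuous at $0$, with $g(0)=1$.

**G2** The function $h$ has the form
$$h(x)=\rho(x/|x|)\,|x|^{-a_0}\prod_{l=1}^{L}|\nu_l\cdot x|^{-a_l},\qquad \alpha:=\sum_{l=0}^La_l\in(0,2),$$
where $\rho$ is even, continuous and positive, $a_0\ge0$, and $0\le a_l<1$ for $l\geq 1$. The vectors $\nu_l$ are pairwise non-parallel, with $\|\nu_l\|_\infty=1$, $\nu_1=(1,0)$ and $\nu_2=(0,1)$.

The indices $l\ge3$ correspond to oblique lines. By symmetry we assume $a_1\ge a_2$. Let $b=\max_{l\ge3}a_l$, with $b=0$ if $L=2$, and put
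$$\sigma=\min\Big(\frac\alpha2,\ \alpha-a_1\Big),\qquad \tau=\frac{\alpha-b}{2},\qquad p=\frac1{2+\sigma}.$$
The intensities of the singularities on the axes are
$$c_1=\lim_{t\to0}|t|^{a_1}h(t,1),\qquad c_2=\lim_{t\to0}|t|^{a_1}h(1,t).$$
For $l\in\mathcal M:=\{l\ge3:a_l=b\}$, let $c_l$ be the limit of $|\nu_l\cdot x|^b|x_1x_2|^\tau h(x)$ at a non-zero point of the line $\nu_l\cdot x=0$. Put $c_*=\max_{l\in\mathcal M}c_l$.

*Remark 1.* The three types of singularity simulated in [9] satisfy **G2**. The exponent $\gamma$ of that paper equals $1+\alpha/2$.

## 3. The type II error

### 3.1. Test statistic

Let $A_n=\{1,\dots,n\}^2$, let $\overline X_n$ be the sample mean, and put $S^*_j=\sum_{k\in A_n,\,k\le j}(X_k-\overline X_n)$, the order being coordinatewise. The statistic is
$$M_n=\frac{\widehat{Var}(S_j^*,\ j\in A_n)}{n^2\hat s_n^2},\qquad \hat s_n^2=\sum_{|j_1|,|j_2|<q}\Big(1-\frac{|j_1|}q\Big)\Big(1-\frac{|j_2|}q\Big)\hat r(j).$$
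Here $\widehat{Var}$ is the empirical variance and $\hat r(j)=n^{-2}\sum_{k,\,k+j\in A_n}(X_k-\overline X_n)(X_{k+j}-\overline X_n)$.

The formula for $\hat r$ printed in [9] has $(|j_1|,|j_2|)$ in place of $j$. We use the usual empirical covariance, which gives the positivity invoked there:
$$\hat s_n^2=\frac1{n^2q^2}\sum_{i\in\mathbb Z^2}\Big(\sum_{k\in(i+A_q)\cap A_n}(X_k-\overline X_n)\Big)^2.\tag{3.1}$$
For a critical value $c>0$, the type II error is $\beta_n=\mathbb P(M_n\le c)$.

### 3.2. Rate of decay

For $0<a<1$, let $\mathcal R_a$ be the operator on $L^2(0,1)$ with kernel $|s-t|^{a-1}/(2\Gamma(a)\cos(\pi a/2))$. It is the compression of the Fourier multiplier $|\xi|^{-a}$. When $a_1>0$, let $(\mu_j)$ be the eigenvalues on $L^2(0,1)$ of the fractional Brownian covariance $(\mathcal R_{a_1}1_{[0,s]},1_{[0,t]})$. We define a function $\Psi$ in three cases.

- **Case I**, $a_1<\alpha/2$: $\quad\Psi(\theta)=K\theta^p$, with $K=\displaystyle\int_{\mathbb R^2}\log\Big(1+\frac{h(\xi)}{\xi_1^2\xi_2^2}\Big)\bar d\xi$.
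- **Case II**, $a_1=\alpha/2$: $\quad\Psi(\theta)=K\theta^p\log\theta$, with $K=\dfrac{p\,(c_1^p+c_2^p)}{2\pi\sin\pi p}$.
- **Case III**, $a_1>\alpha/2$: $\quad\Psi(\theta)=K\theta^p$, with $K=\dfrac{c_1^p}{\sin\pi p}\displaystyle\sum_j\mu_j^p$.

Put
$$v=\int_{\mathbb R^2}h(\xi)\prod_{i=1}^2\frac{\sin^2(\xi_i/2)}{(\xi_i/2)^2}\,\bar d\xi,$$
and let $\theta_n^\circ$ be the largest root of $p\Psi(\theta)=cv\,m^{-\alpha}\theta$. If $0<\tau<\sigma$, put
$$\theta_n^*=\frac{m^{2+\tau}}{\Lambda(c)},\qquad \Lambda(c)=\frac{2\tau^{\tau/2}}{(2+\tau)^{1+\tau/2}}\;c^{1+\tau/2}\,c_*\,\|\mathcal R_b\|.$$
Otherwise put $\theta_n^*=\infty$.

**Theorem 1.** *Assume* **G1** *and* **G2***, and let $q\to\infty$ and $m=n/q\to\infty$. With $\theta_n=\min(\theta_n^\circ,\theta_n^*)$,*
$$-\log\beta_n\sim\tfrac12\big(\Psi(\theta_n)-cv\,m^{-\alpha}\theta_n\big).\tag{3.2}$$
*In particular, $-\log\beta_n=m^{\kappa+o(1)}$, where*
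$$\kappa=\min\Big(\frac{\alpha}{1+\sigma},\ \frac{2+\tau}{2+\sigma}\Big).\tag{3.3}$$

*(i) If the first term in (3.3) is strictly the smaller, then*
$$-\log\beta_n\sim\frac{1-p}2\,K_n^{1/(1-p)}\Big(\frac{p\,m^\alpha}{cv}\Big)^{1/(1+\sigma)},$$
*where $K_n=K$ in Cases I and III, and $K_n=K\alpha(1-p)^{-1}\log m$ in Case II.*

*(ii) If the second term is strictly the smaller, then $-\log\beta_n\sim\frac12\Psi(\theta_n^*)$.*

*Remark 2.* The two regimes can be read as two ways for the test to fail. In (i), the rate is that of a small numerator, with $\hat s_n^2$ replaced by its mean. In (ii), it is set by a wave packet whose frequency, of order $(nq)^{-1/2}$, lies on an oblique singular line. Such a wave adds more to $c\hat s_n^2$ than to the numerator.

*Proof.* Equip the functions on $A_n$ with the inner product $(u,u')=n^{-2}\sum u_j\overline{u'_j}$. Put $\hat u(\xi)=n^{-2}\sum u_je^{-ij\cdot\xi/n}$ for $\xi\in\Pi_n=[-\pi n,\pi n]^2$. Define the operator $T(\phi)$ by
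$$(T(\phi)u,u)=\int_{\Pi_n}\phi\,|\hat u|^2\,\bar d\xi,$$
so that $T(1)=I$. Let $(Ju)_j=n^{-2}\sum_{k\le j}u_k$, and let $P$ be the projection onto the functions of mean zero.

The vector $n^{1-\alpha/2}(X-\mathbb EX)$ has covariance $T=T(f_n)$, where $f_n(\xi)=g(\xi/n)h(\xi)$. Write it as $T^{1/2}\eta$, with $\eta$ standard Gaussian. Then
$$n^{-2}\widehat{Var}(S^*)=n^\alpha(N\eta,\eta),\qquad \hat s_n^2=n^\alpha(D\eta,\eta),$$
where
$$N=T^{1/2}PJ^*PJPT^{1/2},\qquad D=m^{-2}T^{1/2}PT(F)PT^{1/2},\qquad F(\xi)=\prod_{i=1}^2\frac{\sin^2(\xi_i/2m)}{q^2\sin^2(\xi_i/2n)}\le1 .$$
Thus $\beta_n=\mathbb P(((N-cD)\eta,\eta)\le0)$. We use four lemmas, proved below.

**Lemma 1.** *Let $Q$ be a real symmetric matrix and $\mathcal I=\frac12\sup\{\log\det(I+\theta Q):\theta\ge0,\ I+\theta Q>0\}$. If $0<\mathcal I<\infty$, then, for an absolute constant $C$,*
$$\mathcal I\le-\log\mathbb P((Q\eta,\eta)\le0)\le\mathcal I+C(1+\sqrt{\mathcal I}).$$

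**Lemma 2.** *We have $\operatorname{tr}D\sim vm^{-\alpha}$. The sum of the $\lceil m\rceil$ largest eigenvalues of $D$ is $o(m^{-\alpha})$.*

**Lemma 3.** *If $\theta\to\infty$ and $\theta^p=o(n)$, then $\log\det(I+\theta N)\sim\Psi(\theta)$.*

**Lemma 4.** *The largest eigenvalue $\lambda_n(c)$ of $cD-N$ is at most $Cm^{-2-\min(\sigma,\tau)}$. If $0<\tau<\sigma$, then $\lambda_n(c)\sim\Lambda(c)m^{-2-\tau}$.*

Put $r_n=\Psi(\theta_n)$. We have $\Psi(\theta_n^\circ)=m^{\alpha/(1+\sigma)+o(1)}$ and $\alpha-\sigma=\max(\alpha/2,a_1)<1$. Hence $r_n=o(m)$, and Lemma 3 applies to $t\theta_n$ for every $t>0$.

If $\tau\ge\sigma$, the first term in (3.3) is strictly the smaller. The same holds if $\tau=0$, since then $\alpha=b<1$. In these two situations $\theta_n=o(m^{2+\min(\sigma,\tau)})$. So Lemma 4 gives, in all cases and for all $c'>0$,
$$\limsup\theta_n\lambda_n(c')\le(c'/c)^{1+\tau/2}.\tag{3.4}$$

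The numbers $p_n=cvm^{-\alpha}\theta_n/r_n$ lie in $(0,p]$. Passing to a subsequence, assume $p_n\to p_\infty$. Let
$$\ell_n(t)=\log\det\big(I+t\theta_n(N-cD)\big),\qquad t\ge0,$$
with the value $-\infty$ when the matrix is not positive definite. This function is concave and vanishes at $0$. By Lemma 1, it suffices to prove that $\sup\ell_n\sim(1-p_\infty)r_n$.

Let $G=(I+t\theta_nN)^{-1}$, and let $y_1\ge y_2\ge\dots\ge0$ be the eigenvalues of $ct\theta_nG^{1/2}DG^{1/2}$. Where it is finite,
$$\ell_n(t)=\log\det(I+t\theta_nN)+\sum_j\log(1-y_j).$$
By Lemma 3 and monotonicity, the first term is $(t^p+o(1))r_n$, uniformly for bounded $t$. It bounds $\operatorname{tr}(I-G)$, which is therefore eventually less than $m$. Since $0\le I-G\le I$, Lemma 2 gives $\operatorname{tr}((I-G)D)=o(m^{-\alpha})$. Hence, uniformly for bounded $t$,
$$\sum_jy_j=(p_\infty t+o(1))r_n,\qquad \ell_n(t)\le(t^p-p_\infty t+o(1))r_n.\tag{3.5}$$

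If $p_\infty=p$, then (3.5) makes $\ell_n$ negative at some fixed large $t$, and by concavity beyond it. Moreover $\max_t(t^p-pt)=1-p$. If $p_\infty<p$, then eventually $\theta_n=\theta_n^*$, and Lemma 4 shows that $\ell_n(t)$ is finite only for $t\le1+o(1)$. In both cases $\sup\ell_n\le(1-p_\infty+o(1))r_n$.

Conversely, fix $t\in(0,1)$ and choose $c'>c$ with $t(c'/c)^{1+\tau/2}<1$. By (3.4), eventually $c't\theta_nD\le I+t\theta_nN$, so $y_1\le c/c'$. Since $G\le I$, Lemma 2 shows that the first $\lceil m\rceil$ of the $y_j$ have sum $o(r_n)$. By (3.5), each of the others is $O(r_n/m)=o(1)$. Therefore
$$\sum_j\log(1-y_j)=-\sum_j y_j+o(r_n),$$
and $\ell_n(t)=(t^p-p_\infty t+o(1))r_n$. Letting $t\uparrow1$ proves (3.2). The other assertions follow by solving for $\theta_n^\circ$ and comparing it with $\theta_n^*$. $\square$

### 3.3. Estimates on the spectral density

Put $\langle\xi\rangle=1+|\xi|$, $w(\xi)=\langle\xi_1\rangle\langle\xi_2\rangle$ and $\phi^{\rm loc}(\xi)=\int_{|\zeta-\xi|\le1}\phi(\zeta)d\zeta$. For $1\le l\le L$, let
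$$h_l(\xi)=|\xi|^{a_l-\alpha}|\nu_l\cdot\xi|^{-a_l},\qquad H_l(\xi)=\langle\xi\rangle^{a_l-\alpha}\langle\nu_l\cdot\xi\rangle^{-a_l}.$$
From **G2** and the definition of $\sigma$,
$$h\asymp\sum_lh_l,\qquad h_l^{\rm loc}\le CH_l,\qquad H_1+H_2\le2w^{-\sigma},\qquad H_l\le w^{-(\alpha-a_l)/2}.\tag{3.6}$$

**Lemma 5.** *(i) For all small enough $\varepsilon\ge0$ and all $\zeta$,*
$$\int_{\mathbb R^2} h(\xi)^{1+\varepsilon}w(\xi-\zeta)^{-2}d\xi\le C\sum_lH_l(\zeta)^{1+\varepsilon}.$$

*(ii) If $|\zeta|=o(n)$ and $|\nu_l\cdot\zeta|\to\infty$ for every $l$, then*
$$\int_{\Pi_n}\Big(\Big|\frac{f_n(\xi)}{h(\zeta)}-1\Big|+\Big|\log\frac{f_n(\xi)}{h(\zeta)}\Big|\Big)w(\xi-\zeta)^{-2}d\xi\to0.$$

*(iii) If $\phi\ge0$, $0\le s<1$ and $\phi^{\rm loc}\le Bw^{-s}$, then $T(\phi)\le CB\,T(w^{-s})$. In particular $\|T\|\le C$.*

*Proof.* (i) Since $h^{1+\varepsilon}$ also satisfies **G2**, we may take $\varepsilon=0$. By (3.6), we may replace $h$ by $H_l$. Hölder's inequality reduces the claim to the corresponding bounds for $\langle\xi\rangle^{-\alpha}$ and $\langle\nu_l\cdot\xi\rangle^{-\alpha}$. These follow, one variable at a time, from
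$$\int_{\mathbb R}(A+|t-s|)^{-\alpha}\langle t\rangle^{-2}dt\le CB^{-\alpha},\qquad A\ge1,\quad B=A+|s|.$$
To check this, note that the bound is clear on the set where $A+|t-s|\ge B/2$. Elsewhere $|t|\ge B/2$, and the contribution is at most $CB^{-2}\int_0^B\langle u\rangle^{-\alpha}du\le CB^{-\alpha}$.

(ii) The ratio $f_n(\zeta+y)/h(\zeta)$ tends to $1$ for each $y$. By (i), it is uniformly integrable for the finite measure $w(y)^{-2}dy$. It is also at least $\langle y\rangle^{-\alpha}/C$, which controls the negative part of its logarithm.

(iii) The periodic function $\hat u$ is the Fourier transform of a measure on $[0,1]^2$. It is thus reproduced by convolution with a fixed Schwartz function, which gives $|\hat u|^2\le C|\hat u|^2*\langle\cdot\rangle^{-5}$. Extend $\phi$ and $w$ periodically from $\Pi_n$. Since $w(\xi+y)^{-s}\le\langle y\rangle^2w(\xi)^{-s}$, we get $\phi*\langle\cdot\rangle^{-5}\le CBw^{-s}$. Fubini's theorem concludes. $\square$

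### 3.4. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The supremum is attained at an interior point $\theta>0$. Let $y_j<1$ be the eigenvalues of $\theta Q(I+\theta Q)^{-1}$. Vanishing of the derivative at $\theta$ gives $\sum y_j=0$. Exponential tilting gives
$$\mathbb P((Q\eta,\eta)\le0)=e^{-\mathcal I}\,\mathbb E[e^{W/2};W\le0],\qquad W=\sum_j y_j\eta_j^2,$$
with independent standard normal $\eta_j$. This proves the first inequality.

Let $y_1=-\bar y$ be the smallest of the $y_j$, and let $S^2=\sum y_j^2$. Then
$$2\mathcal I=\sum_j\big(-\log(1-y_j)-y_j\big)\ge\frac{S^2}{2(1+\bar y)}.$$
A non-zero centered Gaussian quadratic form $Z$ satisfies $\mathbb EZ^4\le15(\mathbb EZ^2)^2$. Hölder's inequality then gives $\mathbb P(Z>0)\ge1/60$, and Chebyshev's inequality gives
$$\mathbb P(0\le Z\le11\|Z\|_2)\ge1/120.$$

If $\bar y\le1$, apply this to $Z=-W$ and use $S^2\le8\mathcal I$.

If $\bar y>1$, apply it to $Z=\sum_{j\ge2}y_j\eta_j^2-\bar y$. Given $Z\in[0,CS]$, the event $-1\le W\le0$ means that $\eta_1^2\in[1+Z/\bar y,\,1+(Z+1)/\bar y]$. Its probability is at least $(C\bar y)^{-1}e^{-CS/\bar y}$. Finally, $\bar y^2\le S^2\le8\bar y\,\mathcal I$ yields $\bar y\le8\mathcal I$ and $S/\bar y\le\sqrt{8\mathcal I}$. $\square$

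*Proof of Lemma 2.* The sum of $X$ over a rectangle with sides at most $q$ has variance at most
$$Cq^{2+\alpha}\int_{\Pi_q}q^{-\alpha}f(\xi/q)\,w(\xi)^{-2}d\xi.\tag{3.7}$$
The integrand is dominated by $Chw^{-2}$, which is integrable by Lemma 5. For a $q\times q$ square, dominated convergence shows that the variance is equivalent to $vq^{2+\alpha}$. Also $\operatorname{Var}(q^2\overline X_n)=O(q^4n^{\alpha-2})=o(q^{2+\alpha})$.

In (3.1), there are $(n+q-1)^2$ non-empty blocks, of which $(n-q+1)^2$ are full. Hence $\mathbb E\hat s_n^2\sim vq^\alpha$, which is the first claim.

Now write $f=f'+f''$, with $f''=f\,1\{f>\sqrt m\,q^\alpha\}$. The operator $D$ has the same eigenvalues as $m^{-2}T(F)^{1/2}PTPT(F)^{1/2}$, which splits accordingly as $D'+D''$. We have $\|D'\|\le m^{-3/2-\alpha}$. For $f''$, the integral in (3.7) tends to zero, so the preceding computation gives $\operatorname{tr}D''=o(m^{-\alpha})$. The sum to be bounded is at most $\lceil m\rceil\|D'\|+\operatorname{tr}D''$. $\square$

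### 3.5. Proof of Lemma 3

For $A\ge0$, write $\mathcal L(A)=\log\det(I+\theta A)$. This functional is increasing and subadditive, and $\mathcal L(tA)\le t\mathcal L(A)$ for $t\ge1$. The inequality
$$(U+V)^*(U+V)\le(1+t)U^*U+(1+1/t)V^*V,\qquad t>0,$$
then shows that $\|U\|_\theta:=\mathcal L(U^*U)^{1/2}$ satisfies the triangle inequality.

The operator $T^{1/2}(PJ^*P-J^*)$ is bounded and of rank at most two, so its squared $\|\cdot\|_\theta$ is $O(\log\theta)$. It is therefore enough to study $\mathcal L(JTJ^*)=\|T^{1/2}J^*\|_\theta^2$.

**Reduction to a diagonal operator.** Write $J=J_1\otimes J_1$. In one variable, let $e_k(j)=e^{2\pi ikj/n}$ for $-n/2<k\le n/2$. Put $\delta_0=1$ and $\delta_k=(n(1-e^{2\pi ik/n}))^{-1}$ for $k\neq0$. Then
$$J_1^*e_k=\delta_k(e_k-e^{2\pi ik/n}e_0),\qquad k\ne0,$$
while $J_1^*e_0$ is bounded and monotone. So $J_1^*-\operatorname{diag}(\delta_k)$ is a sum of two operators $(\cdot,y)z$ with $\|y\|\le C$ and $|\hat z(\xi)|\le C\langle\xi\rangle^{-1}$. Moreover $|\delta_k|\le C\langle k\rangle^{-1}$ and $|\hat e_k(\xi)|\le C\langle|\xi|-2\pi|k|\rangle^{-1}$.

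For $k=(k_1,k_2)$, put $e_k=e_{k_1}\otimes e_{k_2}$, $\delta_k=\delta_{k_1}\delta_{k_2}$ and $\Delta=\operatorname{diag}(\delta_k)$. For $\phi\ge0$, put
$$\phi^\sharp(k)=\sum_{\pm,\pm}\int_{\Pi_n}\phi(\xi)\,w(\xi_1\pm2\pi k_1,\xi_2\pm2\pi k_2)^{-2}d\xi .$$
Expanding the tensor product and applying Hadamard's inequality to each term gives
$$\|T(\phi)^{1/2}(J^*-\Delta)\|_\theta^2\le C\sum_{k_1k_2=0}\log\big(1+\theta w(k)^{-2}\phi^\sharp(k)\big),\tag{3.8}$$
$$\mathcal L(JT(\phi)J^*)\le C\sum_{k}\log\big(1+\theta w(k)^{-2}\phi^\sharp(k)\big).\tag{3.9}$$

By Lemma 5(i), $f_n^\sharp(k)\le C\sum_{l,\pm}H_l(k_1,\pm k_2)$. On the axes this is $O(\langle k\rangle^{a_1-\alpha})$. So (3.8) is $O(\theta^{1/(2+\alpha-a_1)})$ for $\phi=f_n$. In Cases I and II this is $o(\Psi(\theta))$, and we may replace $J^*$ by $\Delta$.

**Arithmetic and geometric means.** Put
$$\mathsf a_k=\int_{\Pi_n} f_n|\hat e_k|^2\,\bar d\xi,\qquad \mathsf g_k=\exp\int_{\Pi_n}(\log f_n)|\hat e_k|^2\,\bar d\xi.$$
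In the manner of Szegő's theorem, we have
$$\sum_k\log(1+\theta|\delta_k|^2\mathsf g_k)\le\mathcal L(\Delta^*T\Delta)\le\sum_k\log(1+\theta|\delta_k|^2\mathsf a_k).\tag{3.10}$$
The upper bound is Hadamard's inequality. For the lower bound, expand in principal minors:
$$\det(I+\theta\Delta^*T\Delta)=\sum_S\det T_S\prod_{k\in S}\theta|\delta_k|^2.$$
Jensen's inequality, applied to each vector of an orthonormal eigenbasis of $T_S$, gives $\log\det T_S\ge\operatorname{tr}T(\log f_n)_S=\sum_{k\in S}\log\mathsf g_k$. This proves (3.10).

Note that $\mathsf g_k\le\mathsf a_k\le Cf_n^\sharp(k)$. When $\zeta=2\pi k$ is as in Lemma 5(ii),
$$|\delta_k|^2\mathsf a_k\sim|\delta_k|^2\mathsf g_k\sim\frac{h(\zeta)}{\zeta_1^2\zeta_2^2}.\tag{3.11}$$

Call the index $l$ *mild* if $l\ge3$ or $a_l<\alpha/2$. For a mild index, $(h_l/\xi_1^2\xi_2^2)^{2/(4+\alpha)}$ is integrable on the unit circle. Also $w(k)^{-2}H_l(k)\le Ch_l(\xi)/\xi_1^2\xi_2^2$ on the unit square centered at $k$. Polar coordinates then give
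$$\sum_k\log\big(1+\theta w(k)^{-2}H_l(k)\big)\le C\int\log\Big(1+\frac{\theta h_l(\xi)}{\xi_1^2\xi_2^2}\Big)d\xi=C'\theta^{2/(4+\alpha)}.\tag{3.12}$$

**Case I.** All indices are mild and $p=2/(4+\alpha)$. View the sums in (3.10) as integrals of step functions of $2\pi k\theta^{-p/2}$. By (3.11), and with the domination used in (3.12), both sums are equivalent to $K\theta^p$.

**Case II.** The mild terms contribute $O(\theta^p)$. By (3.6), we may therefore replace $\mathsf a_k$ and $\mathsf g_k$ in (3.10) by their minimum with $Cw(k)^{-\sigma}$, for a large $C$. Each summand is then at most $\log(1+C\theta w(k)^{-1/p})$.

Consider the indices with $|k_1|\le|k_2|$. A fixed $k_1$ contributes $O(\theta^p/\langle k_1\rangle)$, and all $|k_1|>\theta^{p/2}$ together contribute $O(\theta^p)$. Up to $O(\theta^p\log\log\theta)$, we may thus assume
$$\log\theta\le|k_1|\le\theta^{p/2}/\log\theta .$$
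If $k_2\sim t\theta^p/|k_1|$ with $t\ne0$, then (3.11) applies and the summand tends to $\log(1+c_1|4\pi^2t|^{-1/p})$. By dominated convergence, the sum over $k_2$ is equivalent to
$$\frac{c_1^p\,\theta^p}{2\pi|k_1|\sin\pi p},$$
uniformly in $k_1$. The sum of $1/|k_1|$ is equivalent to $p\log\theta$. The indices with $|k_2|<|k_1|$ give the term in $c_2^p$ in the same way.

**Case III.** Let $h^\circ(\xi)=c_1|\xi_1|^{-a_1}|\xi_2|^{-\sigma}$ and $\phi=|f_n-h^\circ|$. Both $h$ and $h^\circ$ satisfy **G2**, with all indices mild except $l=1$. Up to mild terms, which contribute $o(\theta^p)$ by (3.12), we have $\phi^\sharp(k)\le C\langle k_1\rangle^{-a_1}\langle k_2\rangle^{-\sigma}$.

For fixed $k_1$ and $k_2\sim t\theta^p$ with $t\ne0$, we have $|k_2|^\sigma\phi^\sharp(k)\to0$. Indeed, the recentered integrands tend to zero almost everywhere, and they are uniformly integrable by Lemma 5(i). Since $(2+a_1)p>1$, dominated convergence in (3.9) gives $\mathcal L(JT(\phi)J^*)=o(\theta^p)$. As $\pm(T-T(h^\circ))\le T(\phi)$, subadditivity allows us to replace $T$ by $T(h^\circ)$.

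Now $JT(h^\circ)J^*=c_1W_{a_1}\otimes W_\sigma$, where $W_a=J_1T_1(|\xi|^{-a})J_1^*$ and $T_1$ is the one-variable version of $T$. In one variable, (3.8)–(3.11) give
$$\log\det(I+tW_a)\le Ct^{1/(2+a)}\quad\text{for all }t>0,$$
$$\log\det(I+tW_\sigma)\sim\int_{\mathbb R}\log(1+t|\xi|^{-1/p})\frac{d\xi}{2\pi}=\frac{t^p}{\sin\pi p}\quad\text{if }t\to\infty,\ t^p=o(n).$$
The first bound, at $t=1/\mu_j^{(n)}$, shows that the decreasing eigenvalues $\mu_j^{(n)}$ of $W_{a_1}$ are at most $Cj^{-2-a_1}$. The kernel of $W_{a_1}$, as a step function on $[0,1]^2$, converges boundedly to $(\mathcal R_{a_1}1_{[0,s]},1_{[0,t]})$. Hence $\mu_j^{(n)}\to\mu_j$. By dominated convergence,
$$\mathcal L(c_1W_{a_1}\otimes W_\sigma)=\sum_j\log\det\big(I+\theta c_1\mu_j^{(n)}W_\sigma\big)\sim K\theta^p.\qquad\square$$

### 3.6. Proof of Lemma 4

With $\epsilon=cm^{-2}$,
$$\lambda_n(c)=\sup_{u\ne0}\frac{\epsilon\,(T(F)Pu,Pu)-\|PJPu\|^2}{(T^{-1}u,u)}.\tag{3.13}$$

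**Step 1: a high-pass filter.** In one variable, take the orthonormal basis
$$s_k(j)=\sqrt2\sin\frac{\pi k(j-1)}n\quad(1\le k<n),\qquad s_n=\sqrt n\,1_{\{1\}}.$$
For $k<n$, we have $|\hat s_k(\xi)|\le C\langle|\xi|-\pi k\rangle^{-1}$ and $s_k=\omega_kJ_1^*\tilde s_k$, where
$$\omega_k=2n\sin\frac{\pi k}{2n},\qquad \tilde s_k(j)=-\sqrt2\cos\frac{\pi k(j-1/2)}n .$$
The $\tilde s_k$ are orthonormal and have mean zero. With $\omega_n=\infty$, Bessel's inequality gives
$$\|PJu\|^2\ge\sum_k(\omega_{k_1}\omega_{k_2})^{-2}|(u,s_{k_1}\otimes s_{k_2})|^2 .$$

Let $\chi(z)=(1-\epsilon^{-1}z^{-2})_+^{1/2}$. Let $\Gamma$ be diagonal in the basis $s_{k_1}\otimes s_{k_2}$, with entries $\Gamma_k=\chi(\omega_{k_1}\omega_{k_2})$. Since $F\le1$, the numerator in (3.13) is at most $\epsilon\|\Gamma Pu\|^2$.

We have $\Gamma_k=0$ unless $k_1k_2\ge m/C$. As $\sum_k k^\sigma|(1,s_k)|^2\le C$, it follows that $\|(I-P)\Gamma\|^2=\|\Gamma1\|^2\le Cm^{-\sigma}$. Therefore
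$$\lambda_n(c)\le\epsilon\big(\|\Gamma T\Gamma\|^{1/2}+Cm^{-\sigma/2}\big)^2.\tag{3.14}$$

**Step 2: the general bound.** For $0\le s<1$, we have the Hardy-type inequality $T_1(\langle\xi\rangle^{-s})\le C\operatorname{diag}(k^{-s})$ in the basis $(s_k)$. This is clear for $s=0$, and on the vector $s_n$. Otherwise, let $u_i$ be the component of $u$ with $2^i\le k<2^{i+1}$ and $k<n$. Parseval's identity and the bound on $\hat s_k$ give
$$\|\hat u_i\|_{L^2(2^j\le\langle\xi\rangle<2^{j+1})}\le C\min(1,2^{(j-i)/2})\|u_i\|.$$
After multiplication by $2^{-js/2}$, the right side is at most $C2^{-|i-j|\min(s,1-s)/2}\,2^{-is/2}\|u_i\|$. Young's inequality proves the claim.

Taking tensor products and using Lemma 5(iii), we obtain
$$\phi^{\rm loc}\le Bw^{-s}\quad\Longrightarrow\quad\|\Gamma T(\phi)\Gamma\|\le CBm^{-s}.\tag{3.15}$$
With (3.6) and (3.14), this proves the first assertion.

**Step 3: the sharp upper bound.** Assume $0<\tau<\sigma$, so that $b>0$. Fix $R>1$. For $l\in\mathcal M$, put
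$$E_l=\{\sqrt m/R\le|\xi|\le R\sqrt m,\ |\nu_l\cdot\xi|\le R\},\qquad E=\bigcup_{l\in\mathcal M}E_l.$$
By (3.15), the functions $h_l$ with $l\notin\mathcal M$ contribute $o(m^{-\tau})$ to $\|\Gamma T\Gamma\|$. For $l\in\mathcal M$, restrict $h_l$ in turn to $\{|\nu_l\cdot\xi|>R\}$, $\{|\xi|>R\sqrt m\}$ and $\{|\xi|<\sqrt m/R\}$. For large $n$, the local integrals are bounded respectively by
$$CR^{-b}w^{-\tau},\qquad C(R^2m)^{-\tau},\qquad C(\sqrt m/R)^bw^{-\alpha/2}.$$
Hence, with $C$ independent of $R$,
$$\|\Gamma T(f_n1_{E^c})\Gamma\|\le\big(CR^{-\min(b,2\tau)}+o(1)\big)m^{-\tau}.\tag{3.16}$$

On $E_l$, we have $f_n\sim c_l|\xi_1\xi_2|^{-\tau}|\nu_l\cdot\xi|^{-b}$ uniformly. Let $d\mathfrak m_l=|\nu_l\cdot\xi|^{-b}1_{E_l}\,\bar d\xi$. Constants may now depend on $R$. Because the line is oblique, both marginals of $\mathfrak m_l$ have bounded densities. The Cauchy–Schwarz inequality then gives
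$$\sup_\zeta\int w(\xi-\zeta)^{-3/4}\,d\mathfrak m_l(\xi)\le C.\tag{3.17}$$
We claim that, uniformly in $\|u\|\le1$,
$$\int\big|\widehat{\Gamma u}(\xi)-\chi(|\xi_1\xi_2|)\hat u(\xi)\big|^2d\mathfrak m_l\to0,\qquad \sum_{l\in\mathcal M}\int|\hat u|^2d\mathfrak m_l\le\|\mathcal R_b\|+o(1).\tag{3.18}$$

For the first claim, the components of the form $s_n\otimes u'$ or $u'\otimes s_n$ contribute $O(1/n)$, since $|\hat s_n|^2=1/n$ and the marginals are bounded. For the rest, let $u_k$ be the coefficients of $u$ and put $d_k=w(|\xi_1|-\pi k_1,|\xi_2|-\pi k_2)$. The integrand is at most
$$C\Big(\sum_k|u_k|^2d_k^{-3/4}\Big)\Big(\sum_k\big|\Gamma_k-\chi(|\xi_1\xi_2|)\big|^2d_k^{-5/4}\Big).$$
The first factor has a bounded integral by (3.17). The second tends to zero uniformly on $E_l$. Indeed, $\sum d_k^{-5/4}$ has uniformly small tails, $\omega_{k_1}\omega_{k_2}\sim|\xi_1\xi_2|$ when $d_k$ is bounded, and $\chi$ is uniformly continuous in $\log z$.

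For the second claim, any $U\in L^2([0,1]^2)$ satisfies
$$\int_{\mathbb R^2}|\nu_l\cdot\xi|^{-b}|\hat U|^2\,\bar d\xi\le\|\mathcal R_b\|\,\|U\|^2.$$
Indeed, in the coordinates $t\nu_l+s\nu_l^\perp$ the multiplier acts only on $t$, and the sections of the square are $t$-intervals of length at most $1$. Apply this to the step function associated with $u$. On $E_l$, its Fourier transform has modulus $(1+o(1))|\hat u|$. Thus the map $\Phi_l:u\mapsto\hat u\in L^2(\mathfrak m_l)$ has squared norm at most $\|\mathcal R_b\|+o(1)$.

For $l\ne l'$, the sets $E_l$ and $E_{l'}$ are at distance at least $\sqrt m/C$. The kernel of $\Phi_l\Phi_{l'}^*$ is then bounded by $Cw(\xi-\xi')^{-1}\le Cm^{-1/8}w(\xi-\xi')^{-3/4}$. Schur's test and (3.17) give $\|\Phi_l\Phi_{l'}^*\|\to0$. Since $\sum\Phi_l^*\Phi_l$ has the same norm as the block matrix $(\Phi_l\Phi_{l'}^*)$, (3.18) follows.

Now
$$c_*\|\mathcal R_b\|\,\sup_{z>0}(\epsilon-z^{-2})z^{-\tau}=\Lambda(c)m^{-2-\tau},\tag{3.19}$$
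the supremum being attained when $\epsilon z^2=(2+\tau)/\tau$. By (3.18), $\epsilon\|\Gamma T(f_n1_E)\Gamma\|$ is at most $1+o(1)$ times this quantity. Combining with (3.14) and (3.16), and letting $R\to\infty$, gives $\limsup m^{2+\tau}\lambda_n(c)\le\Lambda(c)$.

**Step 4: the lower bound.** The norm $\|\mathcal R_b\|$ is the squared norm of the restriction map from $\dot H^{b/2}(\mathbb R)$ to $L^2(0,1)$. That is,
$$\|\mathcal R_b\|=\sup_{\psi_1\in C_c^\infty(\mathbb R)}\frac{\int_0^1|\psi_1|^2}{\int|y|^b|\hat\psi_1(y)|^2\,dy/2\pi}.\tag{3.20}$$
Since $b<1$, the space $C_c^\infty(\mathbb R\setminus\{0,1\})$ is dense in $H^{b/2}(\mathbb R)$. So we may require $\psi_1$ to vanish near $0$ and $1$.

Choose $l\in\mathcal M$ with $c_l=c_*$. Put $x_0=(\frac12,\frac12)-\nu_l/2$ and $\psi(x_0+t\nu_l+s\nu_l^\perp)=\psi_1(t)\psi_2(s)$. Here $\psi_2\neq0$ is smooth and supported so close to $0$ that $\psi$ vanishes near the boundary of $[0,1]^2$. The part of $\psi$ inside the square then corresponds exactly to $0<t<1$.

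Let $z$ be the maximizer in (3.19), and take $\zeta$ with $\nu_l\cdot\zeta=0$ and $|\zeta_1\zeta_2|=z$. Thus $|\zeta|\asymp\sqrt m$. On $\mathbb Z^2$, define
$$Y_j=\psi(j/n)e^{i\zeta\cdot j/n},\qquad U=n^2\nabla_1\nabla_2Y,\qquad u=U1_{A_n},$$
where $\nabla_i$ is the backward difference. For large $n$, we have $u=n^2\nabla_1\nabla_2(Y1_{A_n})$, $Pu=u$ and $Ju=Y1_{A_n}$.

By Poisson summation, $\hat Y(\zeta+y)\to\hat\psi(y)$, with uniform rapid decay for $\zeta+y\in\Pi_n$. The same holds for $Y1_{A_n}$ and $\psi1_{[0,1]^2}$. For fixed $y$ with $\nu_l\cdot y\neq 0$, at the point $\zeta+y$:

- the symbol of $n^2\nabla_1\nabla_2$ has modulus equivalent to $z$;
- $F$ tends to $1$;
- $1/f_n\sim c_*^{-1}z^\tau|\nu_l\cdot y|^b$.

These three quantities are dominated by $Cz\langle y\rangle^2$, $1$ and $Cz^\tau\langle y\rangle^\alpha$ respectively. So the numerator in (3.13) is at least $(\epsilon z^2-1+o(1))\int_{[0,1]^2}|\psi|^2$. Since $U$ extends $u$, the Cauchy–Schwarz inequality gives
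$$(T^{-1}u,u)\le\int_{\Pi_n}\frac{|\hat U|^2}{f_n}\,\bar d\xi\sim\frac{z^{2+\tau}}{c_*}\int|\nu_l\cdot y|^b|\hat\psi(y)|^2\,\bar dy .$$
The quotient of these two integrals of $\psi$ is the quotient in (3.20). By (3.19), $\liminf m^{2+\tau}\lambda_n(c)\ge\Lambda(c)$. $\square$

## 4. Power under different alternatives

We compare alternatives for the same $c$ and the same sequence $q$. All statements are asymptotic. The simulations in [9] have $m<7$, and we make no claim of numerical accuracy in that range. Below, $C$ denotes a positive constant given by Theorem 1.

### 4.1. Isotropic and product-type long memory

For $h=\rho(x/|x|)|x|^{-\alpha}$, Case I applies with $\sigma=\tau=\alpha/2$. Hence
$$-\log\beta_n\sim C\,m^{2\alpha/(2+\alpha)}.$$
For $h=|x_1|^{-a_1}|x_2|^{-a_2}$, Cases II and III give
$$-\log\beta_n\sim\begin{cases}C\,m^{2\alpha/(2+\alpha)}(\log m)^{(4+\alpha)/(2+\alpha)},&a_1=a_2,\\ C\,m^{\alpha/(1+a_2)},&a_1>a_2.\end{cases}$$
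For large samples, every product-type field is thus detected more often than every isotropic field with the same $\alpha$. In the symmetric case, which is the one simulated in [9], the gain in the rate is only logarithmic.

### 4.2. The effect of the direction

Let $h=|x_1+kx_2|^{-\alpha}$ with $0<\alpha<1$. Exchanging the coordinates and rescaling the field replaces $k$ by $1/k$, so we take $|k|\le1$.

**Corollary 1.** *If $k=0$, then $-\log\beta_n\sim\big(\sum_j\sqrt{\mu_j}\big)^2m^\alpha/(8cv)$. If $0<|k|\le1$, then*
$$-\log\beta_n\sim C(\alpha,c)\left(\frac{m^\alpha}{|k|^{\alpha/2}(2+\alpha-\alpha|k|)}\right)^{2/(2+\alpha)}.$$
*The right side is strictly decreasing in $|k|$. The axes are therefore the best directions and the diagonals the worst.*

*Proof.* For $k=0$, use Case III with $p=1/2$. For $k\ne0$, Case I applies with $\tau=0$. The substitution $\xi_2\mapsto\xi_2/k$ gives $K(k)=|k|^{-\alpha p/2}K(1)$. Using the kernel of $\mathcal R_\alpha$ in the direction $(1,k)$,
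$$v=\frac1{\Gamma(\alpha)\cos(\pi\alpha/2)}\int_0^1t^{\alpha-1}(1-t)(1-|k|t)\,dt=\frac{2+\alpha-\alpha|k|}{\Gamma(\alpha+3)\cos(\pi\alpha/2)}.$$
Insert these values in Theorem 1(i). The derivative of $k^{\alpha/2}(2+\alpha-\alpha k)$ is $\frac\alpha2(2+\alpha)k^{\alpha/2-1}(1-k)$, which is positive on $(0,1)$. $\square$

### 4.3. A stronger memory can be harder to detect

Rotate the symmetric product-type singularity by $45^\circ$, so that $h=|x_1^2-x_2^2|^{-\alpha/2}$. Put $\alpha_0=\sqrt{19/3}-1\approx1.517$.

**Corollary 2.** *For this family, $-\log\beta_n\sim C\,m^{\kappa(\alpha)}$, where*
$$\kappa(\alpha)=\frac{2\alpha}{2+\alpha}\quad\text{if }\alpha\le\alpha_0,\qquad \kappa(\alpha)=\frac{8+\alpha}{8+2\alpha}\quad\text{if }\alpha\ge\alpha_0 .$$
*Consequently, if $\alpha_0\le\alpha<\alpha'<2$, then $\beta_n(\alpha')/\beta_n(\alpha)\to\infty$.*

*Proof.* Case I applies with $\sigma=\alpha/2$ and $\tau=\alpha/4$. The two terms in (3.3) coincide when $3\alpha^2+6\alpha-16=0$. The first increases with $\alpha$ and the second decreases strictly. $\square$

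This reversal occurs for every critical value and every deterministic bandwidth with $q\to\infty$ and $q/n\to0$. By Section 4.1, it disappears when the singular lines coincide with the axes of the grid.
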